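# Explicit Multiple Object Identification Codes for Noisy Channels

Claude

*Autonomous unpublished manuscript*

**Abstract.** Ahlswede and Dueck showed that the rate $R$ and the type II error exponent $E_2$ of identification coding, with a positive type I exponent $E_1$, are limited exactly by $R+2E_2\le C$, where $C$ is the channel capacity. Their codes are chosen at random. The known explicit codes stay away from this boundary on noisy channels, because a transmission error is counted as a false identification. In this paper, deterministic codes that identify a fixed number $K$ of objects among $N$ are constructed for every discrete memoryless channel and all $R,E_2>0$ with $R+(K+1)E_2<C$. They have $E_1>0$, and they are encoded and decoded in time $\log N\,(\log\log N)^{O(1)}$. For $K=1$ this region is optimal. A second construction, which runs in time $(\log N)^{O(1)}$, attains every $E_1$ below the sphere packing exponent at rate $R+(K+1)E_2$ on binary-input symmetric channels. For $K=1$ this is the whole Ahlswede–Dueck triplet. The results also hold for ranked objects.

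## I. Introduction

Suppose that a sender selects $K$ winners among $N$ receivers and announces the result over a discrete memoryless channel (DMC). Each receiver wants to learn only whether it has won. For $K=1$ this is identification (ID) coding, and the rate $R=(\log\log N)/n$ can approach the capacity $C$ [1], [2]. Yamamoto and Ueda [6] introduced the case of general $K$, called multiple object identification (MOID).

Let $E_1$ and $E_2$ be the exponents of the probabilities of a missed and of a false identification. For $K=1$ and $R>0$, Ahlswede and Dueck [1, Theorem 2] proved that $E_1>0$ requires $R+2E_2\le C$. They also proved that

$$(R,\;E_{\rm sp}(R+2E_2),\;E_2),\qquad R+2E_2<C, \tag{1}$$

is achievable, where $E_{\rm sp}$ is the sphere packing exponent. Their proof selects a random set of codewords for each of the $N$ receivers.

Explicit codes have been built by concatenating an ID code for the noiseless channel with a transmission code of rate $r<C$ and error exponent $E(r)$. The codes of Verdú and Wei [3], Kurosawa and Yoshida [4], and Yamamoto and Ueda [6] give

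$$E_1=E(r),\qquad E_2=\min\left\{\frac{r-R}{\kappa},\,E(r)\right\}, \tag{2}$$

with $\kappa=3$ in [3], [4] and $\kappa=K+3$ in [6]. The codes of Moulin and Koetter [5], and later codes based on optical orthogonal codes [7] and Reed–Muller codes [8], are also designed for the noiseless channel.

A better noiseless code can lower $\kappa$, but it does not remove the term $E(r)$ from $E_2$. For example, take the binary symmetric channel with crossover probability $0.11$, with $K=1$ and $R=0.1$. Even the optimal value $\kappa=2$ gives $E_2<0.08$ in (2), whereas (1) allows every $E_2<0.2$. To close this gap, a code must keep the false identification probability small when the transmission code fails.

In this paper, we construct such codes. Put $\rho=R+(K+1)E_2$, where $K$ is fixed and $R,E_2>0$.

- On every DMC and for every $\rho<C$, some $E_1>0$ is attained in time nearly linear in $\log N$, the length of a receiver's name (Theorem 1). To our knowledge, these are the first explicit ID codes that reach the whole boundary $R+2E_2=C$ on noisy channels.
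- On every binary-input symmetric channel, every $E_1<E_{\rm sp}(\rho)$ is attained in time polynomial in $\log N$ (Corollary 2).
- For every DMC with $C>0$ there is a constant $c>0$ such that, if $C/2\le\rho<C$ and $(K+1)E_2\le c$, every $E_1<\min\{E_{\rm sp}(\rho),c\}$ is attained in time polynomial in $\log N$ (Corollary 3).

As in [4]–[6], the sender transmits a random number together with hash values of the winners. We divide the random number into stages. Each stage checks a new fingerprint of the name, evaluated at all the earlier random bits. These bits are themselves included in the checked data. Hence a transmission error in one stage makes the later checks fail with high probability.

Several components are known. The inner code of Section II-C is a constant-size version of the random code of [1], used within Forney's concatenation [13]. The polynomial of Section II-D is the manipulation detection code of Cramer et al. [10], and Guruswami and Smith [11] combined such codes with linear list decoding against additive errors. The noiseless case of the problem is related to small-bias sets, for which Ta-Shma [12] attained the optimal exponent. We make no new claim about those sets. Converse bounds for noiseless MOID coding were studied by Burnashev and Yamamoto [9].

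Section II treats winners without ranking, and Section III treats ranked winners.

## II. MOID Code without Ranking

### A. Definition of MOID codes

Logarithms are to the base 2. Let $W$ be a DMC with finite alphabets $\mathcal X$ and $\mathcal Y$. The receivers are the strings in $\{0,1\}^k$, so that $N=2^k$.

A $K$-MOID code of length $n$ has an encoder $\varphi(\mathcal K,v)\in\mathcal X^n$ and decoders $\psi_i:\mathcal Y^n\to\{{\rm T},{\rm F}\}$. Here $\mathcal K=\{i_1,\dots,i_K\}$ is the set of winners and $v$ is a uniform random string known only to the sender. The error probabilities of types I and II are

$$\lambda_1^{(n)}=\max_{\mathcal K}\max_{i\in\mathcal K}\Pr\{\psi_i(Y^n)={\rm F}\},\qquad 
\lambda_2^{(n)}=\max_{\mathcal K}\max_{i\notin\mathcal K}\Pr\{\psi_i(Y^n)={\rm T}\}.$$

Throughout, $K$ is fixed, $R,E_2>0$, and $k=\lceil 2^{nR}\rceil$. A triplet $(R,E_1,E_2)$ is *achievable* if some sequence of codes satisfies

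$$\liminf_{n\to\infty}-\frac1n\log\lambda_j^{(n)}\ge E_j,\qquad j=1,2 .$$

It is achievable *in time $T$* if $\varphi(\mathcal K,v)$ and $\psi_i(y^n)$ are computed by deterministic algorithms in time $T$. This time includes the construction of the code from $n$. The algorithms may depend on $W$, $K$ and the triplet, but not on $n$.

### B. Chained fingerprints

Let $u$ be a string of $b$ bits, regarded as an element of ${\rm GF}(2^b)$. Cut a name $i$ into $\lceil k/b\rceil$ elements of this field, padding with zeros. Let $F(i,u)$ be the value at $u$ of the polynomial with these coefficients. We call

$$w(i,u)=(u,F(i,u))\in\{0,1\}^{2b}$$

the *label* of $i$ at $u$. The field can be constructed deterministically in time $b^{O(1)}$ [15], so a label is computed in time $k\,b^{O(1)}$.

For $i\ne i'$, let $\mathcal B_b(i,i')$ be the set of $u\in\{0,1\}^b$ with $F(i,u)=F(i',u)$. Counting roots gives $|\mathcal B_b(i,i')|\le k$. Moreover, for all $u,u'\in\{0,1\}^b$,

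$$u\notin\mathcal B_b(i,i')\quad\Longrightarrow\quad w(i,u)\ne w(i',u'). \tag{3}$$

No assumption on $u'$ is needed in (3). It will be the receiver's estimate of $u$, which may be wrong.

Both coding schemes use a random string $v=(a_0,a_1,\dots,a_t)$. In stage $j$, the part $a_j$ is used to check the label at the prefix

$$u_j=(a_0,\dots,a_{j-1}).$$

The following lemma combines the stages.

**Lemma 1.** Let $\mathcal F_0\subset\dots\subset\mathcal F_t$ be $\sigma$-fields, and let $A_j\in\mathcal F_j$ and $B_j\in\mathcal F_{j-1}$. Suppose that $\Pr\{A_j\mid\mathcal F_{j-1}\}\le\theta_j$ outside $B_j$, where the $\theta_j$ are constants. Then

$$\Pr\{A_1\cap\dots\cap A_t\}\le\prod_{l=1}^t\theta_l+\sum_{j=1}^t\Pr\{B_j\}\prod_{l=j+1}^t\theta_l. \tag{4}$$

*Proof.* Put $p_0=1$ and $p_j=\Pr\{A_1\cap\dots\cap A_j\}$. Splitting according to $B_j$ gives $p_j\le\theta_jp_{j-1}+\Pr\{B_j\}$. Iterating yields (4). Q.E.D.

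In our applications, $B_j$ is the event that $u_j$ lies in a set $\mathcal B_b(i,i')$, which has at most $k$ elements. Its probability therefore falls as the prefix grows, and it falls fast enough to keep pace with $\theta_1\cdots\theta_j$.

### C. Construction of MOID codes for an arbitrary DMC

We first construct an inner code whose size does not depend on $n$. Write $[q]=\{1,\dots,q\}$.

**Lemma 2.** Fix $0<r<C$, $0<\eta\le1/2$, $\gamma>0$, and a positive integer $c_0$. For large $\ell$, put

$$d=\lfloor \ell r/(K+1)\rfloor,\qquad q=2^d,\qquad \Sigma=\{0,1\}^{c_0d}.$$

There exist maps

$$f:[q]^{K+1}\to\mathcal X^\ell,\qquad g:\mathcal Y^\ell\to[q]^{K+1}\cup\{?\},\qquad h_{s,\sigma}:[q]\to[q]\quad(s\in[K],\ \sigma\in\Sigma)$$

with the following properties.

(a) When $f(z)$ is sent, $g$ outputs $z$ with probability at least $1-\eta$, for every $z$.

(b) Let $\sigma_1,\dots,\sigma_K\in\Sigma$, $s\in[K]$, and $\sigma\ne\sigma_s$. Send $f(a,h_{1,\sigma_1}(a),\dots,h_{K,\sigma_K}(a))$ with $a$ uniform on $[q]$. Then $g$ outputs a tuple $(a',\tau_1',\dots,\tau_K')$ with $\tau'_s=h_{s,\sigma}(a')$ with probability at most $q^{-1+\gamma}$.

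*Proof.* For large $\ell$ there is a transmission code with $2q^{K+1}$ messages and maximal error probability at most $\eta$. Let $T(z,z')$ be the probability that $z$ is decoded as $z'$. By Markov's inequality, at least half of the messages $z'$ satisfy $\sum_{z\ne z'}T(z,z')\le2\eta\le1$. Keep $q^{K+1}$ of them, index them by $[q]^{K+1}$, and let $g$ output ? in place of any other message. Then (a) holds, and

$$\sum_zT(z,z')\le2\qquad\text{for every }z'. \tag{5}$$

Choose all values $h_{s,\sigma}(a)$ independently and uniformly. We use the following bound. If $Z$ is a sum of independent $[0,1]$-valued variables and $\mathrm EZ\le1$, then $\mathrm E2^Z\le e$, and hence

$$\Pr\{Z>B\}\le e2^{-B}. \tag{6}$$

Fix $\sigma_1,\dots,\sigma_K,s,\sigma$ as in (b), and put $z_a=(a,h_{1,\sigma_1}(a),\dots,h_{K,\sigma_K}(a))$. Let $J(a',\tau)$ be the set of the $q^{K-1}$ messages $(a',\tau'_1,\dots,\tau'_K)$ with $\tau'_s=\tau$. Define

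$$\omega(a',\tau)=\sum_{a\in[q]}\ \sum_{z'\in J(a',\tau)}T(z_a,z').$$

This is a sum over $a$ of independent $[0,1]$-valued variables. By (5), its mean is at most $q^{-K}\cdot2q^{K-1}\le1$. Hence all $q^2$ values of $\omega$ are at most $B$, except with probability $q^2e2^{-B}$.

Condition on $h_{1,\sigma_1},\dots,h_{K,\sigma_K}$ for which this holds. The table $h_{s,\sigma}$ is independent of them. The probability in (b) equals $Z/q$, where

$$Z=\sum_{a'}\omega(a',h_{s,\sigma}(a')).$$

The terms are independent and lie in $[0,B]$, and $\mathrm EZ=q^{-1}\sum_{a',\tau}\omega(a',\tau)\le1$. Applying (6) to $Z/B$ gives $\Pr\{Z>B^2\}\le e2^{-B}$.

Take $B=2d+(K+1)c_0d+\lceil\log K\rceil+3$. The total failure probability over all choices in (b) is at most

$$K2^{(K+1)c_0d}(q^2+1)\,e2^{-B}<1 .$$

Since $B=O(d)$, we have $B^2\le q^\gamma$ for large $\ell$. Q.E.D.

We also use two standard families of outer codes. Both are obtained by concatenating Reed–Solomon codes with short inner codes [13]; see also [16] for the second. They can be constructed and encoded deterministically in polynomial time.

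**(O1)** For each $\gamma\in(0,1/2)$ there is $\eta\in(0,\gamma]$ with the following property. For all large $L$, some systematic binary linear code with $L$ information bits and length $L'\le(1+\gamma)L$ corrects $2\eta L'$ errors in polynomial time.

**(O2)** For each $\gamma>0$ there is an integer $c_1$ with the following property. For all large $m$, there is a map $\{0,1\}^m\to(\{0,1\}^{c_1})^m$ such that the images of distinct words agree in at most $\gamma m$ positions.

Now assume $R+(K+1)E_2<C$. We choose the constants in the following order.

1. Choose $E'>E_2$, a positive integer $t$, and $r$ such that
$$r_1:=R+(K+1)E'+E'/t<r<C.$$
2. Choose $\gamma\in(0,1/2)$ such that
$$(1+\gamma)r_1<r,\qquad(1-2\gamma)E'-7\gamma C>E_2. \tag{7}$$
3. Take $\eta$ and $c_1$ from (O1) and (O2). Put $c_2=\lceil2tC/E'\rceil$ and $c_0=c_1c_2$.
4. Choose $\ell$ so large that Lemma 2 applies, $d\ge1/\gamma$, and $(1+\gamma)r_1\ell<(K+1)d$.

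For code length $n$, put

$$m=\left\lceil\frac{nE'}{td}\right\rceil,\qquad L_0=\left\lceil\frac{\log k+dm}{(K+1)d}\right\rceil,\qquad L=L_0+tm .$$

Then

$$(K+1)dL=nr_1+O(1). \tag{8}$$

A *block* is an element of $[q]^{K+1}$, or equivalently a string of $(K+1)d$ bits. The string $a_0$ consists of $L_0$ blocks, and $a_j=(a_{j,1},\dots,a_{j,m})\in[q]^m$ for $1\le j\le t$.

By (8), a label at $u_j$ has at most $2(K+1)dL\le c_2dm$ bits when $n$ is large. Pad it with zeros, cut it into $c_2d$ words of $m$ bits, encode each word by (O2), and stack the results. This defines a map $S$ from labels to $\Sigma^m$. The images of two distinct labels of equal length agree in at most $\gamma m$ positions.

**Coding Scheme 1.**

*Encoder $\varphi$.* For each stage $j$ and each $s\in[K]$, put $(\sigma_{j,s,1},\dots,\sigma_{j,s,m})=S(w(i_s,u_j))$. The $L$ information blocks are the blocks of $a_0$, followed by

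$$\bigl(a_{j,p},\ h_{1,\sigma_{j,1,p}}(a_{j,p}),\ \dots,\ h_{K,\sigma_{j,K,p}}(a_{j,p})\bigr),\qquad j\in[t],\ p\in[m].$$

Apply (O1) to each of the $(K+1)d$ bit positions, obtaining $L'$ blocks. Send each block by $f$.

*Decoder $\psi_i$.* Apply $g$ to each received block. Then run the decoder of (O1) in each bit position, reading ? as the zero block. Output F if this fails, or if the corrected word differs from the outputs of $g$ in more than $2\eta L'$ blocks. Here ? always counts as a difference.

Otherwise, read $\hat u_j$ and the blocks $(\hat a_{j,p},\hat\tau_{j,1,p},\dots,\hat\tau_{j,K,p})$ from the corrected word. Put $(\hat\sigma_{j,1},\dots,\hat\sigma_{j,m})=S(w(i,\hat u_j))$. We say that *slot $s$ accepts* if

$$\hat\tau_{j,s,p}=h_{s,\hat\sigma_{j,p}}(\hat a_{j,p})\qquad\text{for all }j,p. \tag{9}$$

Output T if some slot accepts, and F otherwise.

This code satisfies the following theorem.

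**Theorem 1.** Let $W$ be any DMC, and let $R,E_2>0$ satisfy $R+(K+1)E_2<C$. Then there is $E_1>0$ such that Coding Scheme 1 achieves $(R,E_1,E_2)$ in time $\log N\,(\log\log N)^{O(1)}$.

*Proof.* By (8) and the choice of $\ell$, the scheme uses $\ell L'\le n$ channel symbols for large $n$. Any remaining symbols are ignored.

The tables $f,g,h_{s,\sigma}$ do not depend on $n$. The encoder computes $Kt$ labels and each decoder computes $t$ labels, each in time $kn^{O(1)}$. All other operations take time $n^{O(1)}$. Since $n=O(\log k)$, the time bound follows.

Next we bound the type I error. Given the transmitted blocks, the errors of $g$ are independent, and each has probability at most $\eta$. If at most $2\eta L'$ of them occur, the word is corrected and slot $s$ accepts at receiver $i_s$. Hoeffding's inequality gives

$$\lambda_1^{(n)}\le\exp(-2\eta^2L'). \tag{10}$$

By (8), $L'$ grows linearly in $n$, so the exponent is positive.

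For the type II error, fix a slot $s$ and a receiver $i\ne i_s$. A *pattern* is a set $\Omega$ of at most $4\eta L$ information positions, together with one replacement block for each position in $\Omega$. The number of patterns is at most

$$2^Lq^{4(K+1)\eta L}. \tag{11}$$

If slot $s$ accepts, the corrected information blocks are obtained from the outputs of $g$ by some pattern, because $2\eta L'\le4\eta L$. We bound the acceptance probability for each fixed pattern and then take a union bound.

Fix a pattern. Define the hatted variables from its replacement blocks on $\Omega$, and from the outputs of $g$ outside $\Omega$, with ? read as the zero block. Let $\mathcal F_j$ be generated by $a_0,\dots,a_j$ and by the channel outputs for $a_0$ and for stages $1,\dots,j$. Since the pattern is fixed, both $u_j$ and $\hat u_j$ are $\mathcal F_{j-1}$-measurable.

Let $A_j$ be the event that, at every position of stage $j$ outside $\Omega$, the output of $g$ is not ? and satisfies (9). Let $B_j$ be the event $u_j\in\mathcal B_{|u_j|}(i_s,i)$. The prefix $u_j$ is uniform and has at least $\log k+jdm$ bits. Hence

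$$\Pr\{B_j\}\le q^{-jm}. \tag{12}$$

Outside $B_j$, we have $w(i_s,u_j)\ne w(i,\hat u_j)$ by (3), whether or not $\hat u_j$ is correct. Let $o_j$ be the number of positions of stage $j$ in $\Omega$. Then at least $(1-\gamma)m-o_j$ positions $p$ of that stage lie outside $\Omega$ and have $\hat\sigma_{j,p}\ne\sigma_{j,s,p}$.

Given $\mathcal F_{j-1}$, all the symbols $\sigma_{j,s',p}$ and $\hat\sigma_{j,p}$ are fixed. The $a_{j,p}$ are independent and uniform, and the channel is memoryless. Thus Lemma 2(b) applies independently at these positions. Outside $B_j$ we obtain

$$\Pr\{A_j\mid\mathcal F_{j-1}\}\le\theta_j:=q^{-(1-2\gamma)m+o_j}.$$

By (12), $\Pr\{B_j\}\le\theta_1\cdots\theta_j$. Lemma 1 therefore gives

$$\Pr\{A_1\cap\dots\cap A_t\}\le(t+1)\,q^{-(1-2\gamma)tm+4\eta L}.$$

Summing over the patterns (11) and the $K$ slots, we have

$$\lambda_2^{(n)}\le K(t+1)\,2^L\,q^{-(1-2\gamma)tm+4(K+2)\eta L}. \tag{13}$$

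Finally, $dtm\ge nE'$. By (8) and the inequalities $\eta\le\gamma$ and $d\ge1/\gamma$,

$$4(K+2)\eta dL\le6\gamma Cn+O(1),\qquad L\le\gamma Cn+O(1).$$

So the exponent of (13) is at least $(1-2\gamma)E'-7\gamma C$, which exceeds $E_2$ by (7). Q.E.D.

Combining Theorem 1 with the converse of [1] gives the following corollary.

**Corollary 1.** Let $K=1$, and let $W$ be any DMC. Consider the pairs $(R,E_2)$ with $R,E_2>0$ that are achievable with some $E_1>0$. This set has the same closure for codes running in time $\log N(\log\log N)^{O(1)}$ as for unrestricted codes. When $C>0$, the closure is $\{R\ge0,\ E_2\ge0,\ R+2E_2\le C\}$.

**Remark 1.** The outer code (O1) is used only to reduce the type I error. The proof of (13) does not require that it decode correctly. This is why no term such as $E(r)$ appears in $E_2$.

### D. Construction of MOID codes with the sphere packing exponent

The exponent in (10) is positive but small. To increase it, we use one long transmission code with list decoding, and we arrange that decoding errors act additively on the stages.

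Suppose that $\mathcal X$ and $\mathcal Y$ carry involutions, both written $\pi$, such that

$$W(\pi y|\pi x)=W(y|x). \tag{14}$$

Fixed points are allowed. For $e\in{\rm GF}(2)^n$, let $e\cdot x^n$ and $e\cdot y^n$ be obtained by applying $\pi$ in the positions where $e$ is 1.

For a $\pi$-invariant input distribution $P$ and $\xi,\zeta\ge0$, put

$$Z(y)=\sum_xP(x)W(y|x)^{\frac1{1+\xi}},\qquad Z^*(x,y)=\tfrac12W(y|x)^{\frac1{1+\zeta}}+\tfrac12W(y|\pi x)^{\frac1{1+\zeta}},$$

$$E_0(\xi,P)=-\log\sum_yZ(y)^{1+\xi},\qquad E_0^*(\zeta,P)=-\log\sum_{x,y}P(x)Z^*(x,y)^{1+\zeta}.$$

The function $E_0$ is Gallager's function, and it is defined for every $P$. We recall from [14] that $E_0(\xi,P)\le\xi I(P,W)$ and

$$E_{\rm sp}(\rho)=\sup_{\xi\ge0}\max_P\,[E_0(\xi,P)-\xi\rho].$$

**Lemma 3.** Assume (14), and let $P$ be $\pi$-invariant with dyadic rational probabilities. Let $b$ and $\Lambda$ be positive integers of size $O(n)$, and put

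$$\alpha=2^{\xi(b+\Lambda)-nE_0(\xi,P)}+2^{\zeta\Lambda-nE_0^*(\zeta,P)}.$$

There are words $x(a)\in\mathcal X^n$ for $a\in\{0,1\}^b$, a binary $\Lambda\times n$ matrix $G$, and lists $\mathcal L(y^n)\subset\{0,1\}^b\times{\rm GF}(2)^\Lambda$ with the following properties.

(a) $(a',z'+z)\in\mathcal L((zG)\cdot y^n)$ if and only if $(a',z')\in\mathcal L(y^n)$.

(b) For every $a$, the output $Y_0^n$ for the input $x(a)$ satisfies

$$\Pr\{(a,0)\notin\mathcal L(Y_0^n)\}\le4\alpha,\qquad\mathrm E|\mathcal L(Y_0^n)|\le16 .$$

The code and the lists can be computed with $2^{O(n)}$ arithmetic operations.

*Proof.* With the convention $0/0=0$, define the decoding metrics

$$\mu(x,y)=\frac{W(y|x)^{1/(1+\xi)}}{Z(y)},\qquad\mu^*(x,y)=\frac{W(y|x)^{1/(1+\zeta)}}{Z^*(x,y)},$$

and extend them to words by taking products. Both are unchanged when $\pi$ is applied to both arguments. They also satisfy

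$$\sum_xP(x)\mu(x,y)\le1,\qquad\tfrac12\mu^*(x,y)+\tfrac12\mu^*(\pi x,y)\le1. \tag{15}$$

For $(X,Y)$ distributed as $P(x)W(y|x)$, direct substitution gives

$$\mathrm E\,\mu(X,Y)^{-\xi}=2^{-E_0(\xi,P)},\qquad\mathrm E\,\mu^*(X,Y)^{-\zeta}=2^{-E_0^*(\zeta,P)}. \tag{16}$$

The second identity uses the invariance of $P$.

Draw $2^{b+1}$ pairwise independent words $x(a)$ with distribution $P^n$. Independently, draw a uniform Toeplitz matrix $G$, so that $zG$ is uniform for each $z\ne0$. Since $P$ is dyadic, the words can be generated by a random affine Toeplitz map followed by a fixed letterwise map. The whole ensemble then has $2^{O(n)}$ members.

Put $(a,z)$ in $\mathcal L(y^n)$ when the word $x^n=(zG)\cdot x(a)$ satisfies

$$\mu(x^n,y^n)\ge2^{b+\Lambda}\quad\text{and}\quad\mu^*(x^n,y^n)\ge2^\Lambda .$$

Property (a) follows from the invariance of the metrics.

Send $x(a)$, and average over the ensemble. By (16) and Markov's inequality, $(a,0)$ is missed with probability at most $\alpha$.

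For $a'\ne a$, the word $(z'G)\cdot x(a')$ has distribution $P^n$ and is independent of $Y_0^n$. By (15), the pair $(a',z')$ is listed with probability at most $2^{-b-\Lambda}$. For $z'\ne0$, the vector $z'G$ is uniform and independent of $(x(a),Y_0^n)$. By (15), the pair $(a,z')$ is listed with probability at most $2^{-\Lambda}$. Counting $(a,0)$ as well, the mean list size is at most $2+1+1=4$.

For a member of the ensemble, give each index $a$ the score

$$\alpha^{-1}\Pr\{(a,0)\notin\mathcal L(Y_0^n)\}+\tfrac14\mathrm E|\mathcal L(Y_0^n)| .$$

Some member has average score at most 2, so at least half of its indices have score at most 4. Keep $2^b$ of these indices, rename them, and delete the others from the lists. This gives (b) and preserves (a). The member and the indices are found by exhaustive search with $2^{O(n)}$ operations. Q.E.D.

We now set the parameters

$$d=\lceil\sqrt n\,\rceil,\quad q=2^d,\quad t=\lceil nE_2/d\rceil,\quad b=\lceil\log k\rceil+d,\quad\Lambda=(K+1)td .$$

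Here $a_0\in\{0,1\}^b$ and $a_1,\dots,a_t\in{\rm GF}(q)$. Let $D$ be the least odd integer with $Dd\ge2(b+td)$, so that $D=O(\sqrt n)$. After padding with zeros, every label is a vector $w\in{\rm GF}(q)^D$. Following [10], define

$$h(w,a)=a^{D+2}+\sum_{l=1}^Dw_la^l .$$

For $w\ne w'$ and any $\delta,\delta'\in{\rm GF}(q)$,

$$|\{a:\ h(w,a)+\delta'=h(w',a+\delta)\}|\le D+1. \tag{17}$$

Indeed, if $\delta=0$, the difference of the two sides is a nonconstant polynomial of degree at most $D$. If $\delta\ne0$, the terms $a^{D+2}$ cancel, and the coefficient of $a^{D+1}$ is $(D+2)\delta=\delta\ne0$.

**Coding Scheme 2.**

*Encoder $\varphi$.* Put $\tau_{j,s}=h(w(i_s,u_j),a_j)$ and

$$z=(a_j,\tau_{j,1},\dots,\tau_{j,K})_{j=1}^t\in{\rm GF}(2)^\Lambda .$$

Send $(zG)\cdot x(a_0)$, using the code of Lemma 3.

*Decoder $\psi_i$.* Slot $s$ accepts if some $(\hat a_0,\hat z)\in\mathcal L(y^n)$ satisfies

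$$\hat\tau_{j,s}=h(w(i,\hat u_j),\hat a_j)\qquad\text{for all }j. \tag{18}$$

Output T if some slot accepts, and F otherwise.

**Theorem 2.** Assume (14). Let $P$ be $\pi$-invariant, let $\xi,\zeta\ge0$ and $R,E_2>0$, and put $\rho=R+(K+1)E_2$. If

$$0<E_1<\min\{E_0(\xi,P)-\xi\rho,\ \ E_0^*(\zeta,P)-\zeta(K+1)E_2\}, \tag{19}$$

then Coding Scheme 2 achieves $(R,E_1,E_2)$ in time $(\log N)^{O(1)}$.

*Proof.* Since (19) is strict, we may assume by continuity that $P$ is dyadic.

Given $a_0$, let $Y_0^n$ be the channel output for $x(a_0)$, drawn independently of $a_1,\dots,a_t$. By (14), we may realize the actual output as $Y^n=(zG)\cdot Y_0^n$. Lemma 3(a) then gives

$$\mathcal L(Y^n)=\{(a',z+\Delta):\ (a',\Delta)\in\mathcal L(Y_0^n)\}. \tag{20}$$

If $(a_0,0)\in\mathcal L(Y_0^n)$, slot $s$ accepts at receiver $i_s$. Hence $\lambda_1^{(n)}\le4\alpha$. Since $b+\Lambda=n\rho+O(\sqrt n)$ and $\Lambda=n(K+1)E_2+O(\sqrt n)$, the type I exponent is at least the minimum in (19).

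Next fix a slot $s$ and a receiver $i\ne i_s$. Condition on $(a_0,Y_0^n)$, and fix an element $(a',\Delta)$ of $\mathcal L(Y_0^n)$. Under this conditioning, $a_1,\dots,a_t$ remain independent and uniform.

For the corresponding candidate in (20), we have $\hat a_j=a_j+\delta_j$ and $\hat\tau_{j,s}=\tau_{j,s}+\delta'_j$, where $\delta_j$ and $\delta'_j$ are fixed components of $\Delta$. Both $u_j$ and $\hat u_j$ are determined by $a_1,\dots,a_{j-1}$.

Let $A_j$ be the event that equation (18) holds at stage $j$, and let $B_j$ be the event $u_j\in\mathcal B_{|u_j|}(i_s,i)$. By (3) and (17), Lemma 1 applies with $\theta_j=\theta:=(D+1)/q$. So this candidate satisfies (18) with probability at most

$$\theta^t+\sum_{j=1}^t\Pr\{B_j\mid a_0\}\,\theta^{t-j}.$$

This bound does not depend on $Y_0^n$ or on the candidate. We sum it over the list and apply Lemma 3(b), which holds for every $a_0$. We then average over $a_0$, using $\Pr\{B_j\}\le k2^{-|u_j|}\le q^{-j}\le\theta^j$. A union bound over the slots gives

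$$\lambda_2^{(n)}\le16K(t+1)\left(\frac{D+1}q\right)^t\le2^{-nE_2+O(\sqrt n\log n)} .$$

The number of operations is $2^{O(n)}=k^{O(1)}$.

It remains to remove the use of real arithmetic. For small $\gamma>0$, round $\mu$ and $\mu^*$ down to invariant rational functions, within a factor $1+\gamma$. When computing scores, round $W$ up to rationals within the same factor. Inequalities (15) remain valid, and the computed probabilities and list sizes are upper bounds on the true ones. The two bounds in Lemma 3(b) grow by factors of at most $2^{O(\gamma n)}$. Since (19) is strict, these factors are absorbed by running the scheme with a slightly larger $E_2$ and a sufficiently small $\gamma$. Q.E.D.

A *binary-input symmetric channel* is one with $\mathcal X=\{0,1\}$ that satisfies (14) with $\pi0=1$.

**Corollary 2.** On a binary-input symmetric channel, let $R,E_2>0$ and $\rho=R+(K+1)E_2<C$. Then $(R,E_1,E_2)$ is achievable in time $(\log N)^{O(1)}$ for every $0<E_1<E_{\rm sp}(\rho)$.

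*Proof.* By convexity and symmetry, the uniform $P$ maximizes $E_0(\xi,P)$. For this $P$ and $\zeta=\xi$, we have $Z^*(x,y)=Z(y)$, and so $E_0^*=E_0$. Since $(K+1)E_2<\rho$, the minimum in (19) is its first term. Optimizing over $\xi$ completes the proof. Q.E.D.

**Remark 2.** For $K=1$, Corollary 2 attains the triplet (1), up to an arbitrarily small loss in $E_1$. For every $K$, it replaces $K+3$ by $K+1$ in (2), removes the condition $E_2\le E(r)$, and replaces $E(r)$ by the sphere packing exponent.

An asymmetric channel acquires a symmetry when it is used twice, because the two uses can be exchanged.

**Corollary 3.** For every DMC with $C>0$ there is $c>0$ with the following property. If $R,E_2>0$, $(K+1)E_2\le c$, and $C/2\le\rho<C$, then $(R,E_1,E_2)$ is achievable in time $(\log N)^{O(1)}$ for every $0<E_1<\min\{E_{\rm sp}(\rho),c\}$.

*Proof.* The channel $W\times W$ satisfies (14) with $\pi$ exchanging the two coordinates, and $P\times P$ is invariant for every $P$. For this channel, Gallager's function is $2E_0(\xi,P)$, and

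$$E_0^*(1,P\times P)=-\log\frac{1+\sum_{x,x'}P(x)P(x')\beta(x,x')^2}{2},\qquad\beta(x,x')=\sum_y\sqrt{W(y|x)W(y|x')}.$$

This quantity is continuous in $P$, and it is positive whenever $I(P,W)>0$. Let $4c>0$ be its minimum on the compact set $\{P:I(P,W)\ge C/2\}$.

Choose $\xi$ and $P$ with $E_0(\xi,P)-\xi\rho>E_1$. Then $I(P,W)>\rho\ge C/2$. Apply Theorem 2 to $W\times W$ with $\zeta=1$ and the triplet $(2R,2E_1,2E_2)$. The first term in (19) exceeds $2E_1$. The second is at least $4c-2c>2E_1$. Normalizing per use of $W$ gives the claim. Q.E.D.

**Remark 3.** If $E_{\rm sp}$ is finite at some rate below $C$, then $E_{\rm sp}(\rho)\to0$ as $\rho\to C$. In that case Corollary 3 reaches $E_{\rm sp}(\rho)$ for all $\rho$ close to $C$, while $E_2$ may stay as large as $c/(K+1)$. In (2), by contrast, $E_2$ tends to zero as $r\to C$.

### E. $K$-MOID coding with a transmission message

As in [2] and [6], the random string $v$ may be replaced by a uniformly distributed transmission message. The type II error probability is then averaged over that message.

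In Coding Scheme 1, the string $v$ has at least $n(R+E_2)$ bits. Every receiver recovers it except with the probability in (10). Hence a message of rate $R+E_2$ is delivered with a positive error exponent, at no cost to Theorem 1.

## III. MOID Code with Ranking

### A. Definition of RMOID codes

In a ranked MOID (RMOID) code [6], the sender has an ordered list $(i_1,\dots,i_K)$ of distinct receivers, and $i_s$ has rank $s$. Every other receiver has rank $K+1$. Each decoder outputs a rank.

A type I error occurs when the output is larger than the true rank, and a type II error occurs when it is smaller. Both probabilities are maximized over lists and receivers. Achievability is defined as in Section II-A.

### B. Construction of RMOID codes

**Coding Scheme 3.** Use the encoder of Coding Scheme 1 or 2, placing the winner of rank $s$ in slot $s$. Each decoder outputs the smallest accepting slot, or $K+1$ if no slot accepts.

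**Theorem 3.** Under the same assumptions, Theorems 1 and 2 and Corollaries 2 and 3 hold for $K$-RMOID codes constructed by Coding Scheme 3.

*Proof.* Receiver $i_s$ makes a type I error only if slot $s$ fails to accept. The probability of this event was bounded by (10) and by $4\alpha$ in the two schemes. A receiver $i$ makes a type II error only if some slot $s$ with $i_s\ne i$ accepts. The proofs of Theorems 1 and 2 bound this probability for each slot using only the condition $i\ne i_s$. Hence the same bounds apply. Q.E.D.

## IV. Conclusion

We constructed deterministic MOID codes, running in time nearly linear in $\log N$, for every DMC and all $R,E_2>0$ with $R+(K+1)E_2<C$. For a single object, they attain the optimal trade-off between the rate and the type II exponent. On binary-input symmetric channels, polynomial-time codes also attain the type I exponent of the Ahlswede–Dueck random codes.

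We have not proved a converse for $K\ge2$, and we do not claim that the sphere packing exponent is the best possible $E_1$. On asymmetric channels, we reach that exponent only in the range given by Theorem 2 and Corollary 3. Whether explicit codes can attain it for all $\rho<C$ and all $E_2$ is left open.

## References

[1] R. Ahlswede and G. Dueck, "Identification via channels," *IEEE Trans. Inf. Theory*, vol. 35, no. 1, pp. 15–29, 1989.

[2] T. S. Han and S. Verdú, "New results in the theory of identification via channels," *IEEE Trans. Inf. Theory*, vol. 38, no. 1, pp. 14–25, 1992.

[3] S. Verdú and V. K. Wei, "Explicit construction of optimal constant-weight codes for identification via channels," *IEEE Trans. Inf. Theory*, vol. 39, no. 1, pp. 30–36, 1993.

[4] K. Kurosawa and T. Yoshida, "Strongly universal hashing and identification codes via channels," *IEEE Trans. Inf. Theory*, vol. 45, no. 6, pp. 2091–2095, 1999.

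[5] P. Moulin and R. Koetter, "A framework for the design of good watermark identification codes," *Proc. SPIE*, vol. 6072, 2006.

[6] H. Yamamoto and M. Ueda, "Multiple object identification coding," arXiv:1410.4612, 2014.

[7] O. Günlü, J. Kliewer, R. F. Schaefer, and V. Sidorenko, "Doubly-exponential identification via channels: Code constructions and bounds," arXiv:2106.13495, 2021.

[8] M. Spandri, R. Ferrara, and C. Deppe, "Reed–Muller identification," arXiv:2107.07649, 2021.

[9] M. V. Burnashev and H. Yamamoto, "On optimal error exponents in noiseless channel identification," *Proc. IEEE ISIT*, pp. 2737–2740, 2017.

[10] R. Cramer, Y. Dodis, S. Fehr, C. Padró, and D. Wichs, "Detection of algebraic manipulation with applications to robust secret sharing and fuzzy extractors," *Proc. EUROCRYPT*, 2008.

[11] V. Guruswami and A. Smith, "Optimal rate code constructions for computationally simple channels," *J. ACM*, vol. 63, no. 4, 2016.

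[12] A. Ta-Shma, "Explicit, almost optimal, epsilon-balanced codes," *Proc. ACM STOC*, 2017.

[13] G. D. Forney, Jr., *Concatenated Codes*. MIT Press, 1966.

[14] R. G. Gallager, *Information Theory and Reliable Communication*. Wiley, 1968.

[15] V. Shoup, "New algorithms for finding irreducible polynomials over finite fields," *Math. Comp.*, vol. 54, pp. 435–447, 1990.

[16] N. Alon, J. Bruck, J. Naor, M. Naor, and R. M. Roth, "Construction of asymptotically good low-rate error-correcting codes through pseudo-random graphs," *IEEE Trans. Inf. Theory*, vol. 38, no. 2, pp. 509–516, 1992.
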